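# Spike counts of neurons with log-concave recovery obey Newton's inequalities for every stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sensory neurons answer a repeated stimulus with spike counts that vary less than Poisson counts. Refractoriness is the usual explanation, and an expansion at constant rate and short refractory period has been used to justify weighted Poisson models. Here we obtain an exact law without these two restrictions. We consider a neuron whose firing intensity is a deterministic, time-varying rate multiplied by a nondecreasing function of the time since the last spike. If this recovery function is log-concave, we prove that the count probabilities obey Newton's inequalities, with sharp constants set by the absolute refractory period. The count is therefore exactly a weighted Poisson variable with log-concave weights. This follows from a general theorem on binary words with multimodular energy, which also covers renewal processes with log-concave interval density and spike trains with convex pairwise repulsion. Without log-concavity the law can fail, but its first inequality survives, and a Poisson model never overestimates the information in the count. The first inequality is violated by the published fit to retinal ON cells.

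## I. Introduction

The reliability of spike counts limits what a rate code can convey. In the early visual system counts are often more reliable than those of a Poisson process, and this is commonly attributed to refractoriness [1,2]. A flexible way to describe such counts is to correct the Poisson distribution by a weight [3]:

$$p_n\propto \frac{1}{n!}\exp\{\theta n+G[n]\}. \tag{1}$$

Any distribution can be written in this way, so the question is which functions $G$ a neuron can produce.

Ferrari, Deny, Marre and Mora [4] addressed it by expanding the count distribution to second order in the refractory period, at constant rate. This led to their Effective model, $G[n]=-\gamma n^2-\delta n^3$, which fits retinal recordings well. They regarded the exact distribution for a general recovery function as intractable. Yet the refractory periods they fitted reach more than half of the time bin, and firing rates can change within a bin.

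Exact results cover only part of this ground. The count distribution is known for an absolute refractory period at constant rate [5], and variance bounds are classical for renewal processes with increasing hazard [6]. Ordinary log-concavity is a known consequence of total positivity [7] and, for random height functions, of convex interactions [8,9]. It is too weak here, because over-dispersed distributions such as the geometric are log-concave too.

The relevant property is the stronger one expressed by Newton's inequalities, also called ultra-log-concavity. It has two main known sources. The first is a generating function with only real zeros. Brändén and Saud Maia Leite [10] obtain real zeros for chains weighted by a unitriangular matrix whose minors of *all* orders are nonnegative, whereas a log-concave recovery function controls only the minors of order two. The second is the exchange property of matroids [11]. This fails for a refractory neuron, since one spike can exclude both an earlier and a later spike that are compatible with each other.

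Here we identify a further source, a lattice inequality for cumulative spike counts. We show that it implies Newton's inequalities, using a reduction due to Kahn and Neiman [12]. We then show that it holds for every neuron with a nondecreasing, log-concave recovery function and a deterministic drive. To our knowledge the conclusion is new even for stationary renewal processes with log-concave interval density. Finally, we examine what remains true when recovery is only monotone, and draw the consequences for fitted models and for information transfer. Proofs are in the Methods and the Appendices.

## II. Count statistics of a driven refractory neuron

We use the model of Berry and Meister [1]. In the time bin $(0,\Delta t]$ the neuron fires with intensity

$$r(t)\,\alpha(t-s),$$

where $s$ is the time of its last spike. We call it a *refractory neuron* under the following assumptions.

- The free rate $r\ge0$ is deterministic and integrable. It represents the stimulus and is otherwise arbitrary.
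- The recovery function $\alpha:(0,\infty]\to[0,1]$ is nondecreasing.
- The last spike before the bin has an arbitrary distribution $\pi$ on $[-\infty,0]$, with $-\infty$ standing for a neuron at rest. The bin can thus lie anywhere in a recording.

Let $N$ be the number of spikes in the bin, $p_n=P(N=n)$ and $\lambda=\langle N\rangle$.

Let $\tau\geq0$ be such that $\alpha(u)=0$ for $u<\tau$. If $\tau>0$, we set $M=\lceil\Delta t/\tau\rceil$ and divide the bin into $M$ equal half-open *slots*. Each slot holds at most one spike. If $\tau=0$, we set $M=\infty$ and read formulas as their limits. In particular, the binomial distribution with $M$ trials and mean $\lambda$ then means the Poisson distribution.

The recovery is *log-concave* if $\log\alpha$ is concave where $\alpha>0$. This includes a step, a dead time followed by any concave rise, logistic and Hill functions, and $e^{-h(u)}$ for any convex decreasing $h\geq0$.

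**Theorem 1.** *For a refractory neuron with log-concave recovery, the set $\{n:p_n>0\}$ is an interval, and*

$$p_{n-1}\,p_{n+1}\le\frac{n}{n+1}\,\frac{M-n}{M-n+1}\;p_n^2,\qquad 1\le n<M. \tag{2}$$

*If moreover $\tau>0$ and $p_n>0$, take two independent trials, each conditioned to contain $n$ spikes. Let $D$ be the number of slots occupied in the first trial and empty in the second. Then*

$$\frac{p_{n-1}\,p_{n+1}}{p_n^2}\le\Big\langle\frac{D}{D+1}\Big\rangle\le\frac{n}{n+1}\,\frac{M-n}{M-n+1}. \tag{3}$$

Eq. (2) is the set of Newton's inequalities of order $M$. Inside the support, it says that the weights in Eq. (1) satisfy

$$G[n+1]-2G[n]+G[n-1]\le\log\Big(1-\frac1{M-n+1}\Big)\le0. \tag{4}$$

Thus $G$ is concave, with a minimal curvature that no stimulus can remove.

The constants cannot be improved. Take a neuron at rest whose recovery is a unit step at $\tau$. Drive it with $M$ identical narrow pulses separated by more than $\tau$, which is possible because $(M-1)\tau<\Delta t$. Its count is binomial, and every inequality in Eq. (2) is an equality.

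Eq. (3) ties the reliability of the count to the precision of spike timing. By Jensen's inequality its middle term is at most $\langle D\rangle/(1+\langle D\rangle)$. If trials with $n$ spikes tend to place them in the same slots, then $\log p_n$ must be strongly curved at $n$. Both sides can be measured from a raster without fitting $r$ or $\alpha$.

Known properties of Eq. (2) give two further consequences. The entropy of $N$ is at most that of the binomial distribution with $M$ trials and mean $\lambda$ [13]. The pooled count of independent neurons satisfying Theorem 1 also obeys Eq. (2), with the sum of their values of $M$ [14].

## III. A general rule behind regular spike counts

Theorem 1 is a case of a statement about binary words that makes no Markov assumption.

We call a function $F\geq0$ of finitely many integer variables *L-log-concave* if it is unchanged when the same integer is added to all variables, and

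$$F(S)F(S')\le F(S\vee S')\,F(S\wedge S'). \tag{5}$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A weight $w\ge0$ on words $x\in\{0,1\}^M$ is *regular* if

$$F(S_0,\dots,S_M)=w(S_1-S_0,\dots,S_M-S_{M-1})$$

is L-log-concave, with $w=0$ outside $\{0,1\}^M$. In the terminology of Hajek and Murota [15], the energy $-\log w$ is multimodular.

The variables $S_j$ are cumulative spike counts. Eq. (5) says that when two cumulative count curves cross, replacing them by their upper and lower envelopes does not lower their joint weight.

Write $|x|$ for the number of ones in $x$, and $D(x,y)$ for the number of positions where $x$ has a one and $y$ a zero.

**Theorem 2.** *Let $w$ be regular on $\{0,1\}^M$, and let $Z_n=\sum_{|x|=n}w(x)$. The support of $(Z_n)$ is an interval, and for $1\le n<M$,*

$$Z_{n-1}Z_{n+1}\le\sum_{|x|=|y|=n}w(x)w(y)\frac{D(x,y)}{D(x,y)+1}\le\frac{n}{n+1}\,\frac{M-n}{M-n+1}\,Z_n^2. \tag{6}$$

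*Conversely, every nonnegative sequence on $\{0,\dots,M\}$ that has interval support and obeys Eq. (2) arises from a regular weight.*

Regular weights need not give real zeros. The indicator of the nonzero words of length three is regular, and its generating function is $z(z^2+3z+3)$.

Theorem 2 applies to other mechanisms of regularity, and also outside neuroscience.

**Corollary 3.** *Eq. (2) holds for:*

*(a) the count of a renewal process with log-concave interval density and any initial age distribution, including the stationary one, with $\tau$ a lower bound on the intervals;*

*(b) the count of the pairwise model in which ordered spike times in the bin have density proportional to $\prod_i r(t_i)\prod_{i<j}\alpha(t_j-t_i)$, with $r$, $\alpha$ and $\tau$ as in Theorem 1;*

*(c) the variable $(h(v)+M)/2$, where $u,v$ are vertices at distance $M$ in a finite connected bipartite graph, and $h$ is uniform among integer functions with $h(u)=0$ that change by $\pm1$ along every edge.*

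Model (b) is a one-dimensional gas with convex repulsion in an external field. The corollary says that its excess free energy $-\log(n!Z_n)$ is convex in the particle number at any temperature. At zero temperature, convexity of the energy is known for classical electrons on a line [16]. Part (c) strengthens the log-concavity proved by Kahn [8].

## IV. Recovery functions that are only monotone

The log-concavity assumption cannot be dropped from Theorem 1. Appendix B gives a nondecreasing recovery function and a stimulus for which $p_2p_4>3p_3^2$. Two consequences of the theorem nevertheless survive.

**Theorem 4.** *For every refractory neuron, with log-concave recovery or not,*

$$\frac{2p_0p_2}{p_1^2}\le1-\frac1M\qquad\text{whenever }p_1>0. \tag{7}$$

*Moreover, for every convex function $\psi$,*

$$\langle\psi(N)\rangle\le\langle\psi(N_{\rm Bin})\rangle\le\langle\psi(N_{\rm Pois})\rangle, \tag{8}$$

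*where $N_{\rm Bin}$ is binomial with $M$ trials, $N_{\rm Pois}$ is Poisson, and both have mean $\lambda$.*

Taking $\psi(n)=n^2$ shows that the Fano factor is at most $1-\lambda/M$, whatever the time course of the stimulus. This ceiling decreases with the mean count, as do the Fano factors measured in Ref. [4].

## V. A test of fitted count models

Eqs. (4) and (7) do not involve $\theta$. They therefore test a model of the form (1) at all firing rates at once. For the Effective model,

$$\frac{2p_0p_2}{p_1^2}=e^{-2\gamma-6\delta}.$$

A refractory neuron can reproduce this ratio only if $\gamma+3\delta\ge0$.

For ON ganglion cells, Ref. [4] reports $\gamma=-0.52$ and $\delta=0.15$. The ratio is then $e^{0.14}\approx1.15$, and it exceeds $1.10$ for all values compatible with the rounding. Eq. (7) bounds it by $1$. With the reported $\tau=3.1$ ms and $\Delta t=16.7$ ms, the bound is $5/6$.

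The second parameter of the Effective model was motivated by relative refractoriness. However, no nondecreasing recovery function, under any deterministic drive, produces the fitted ON distribution at any positive mean count.

This conclusion concerns published point estimates, obtained from pooled cells and given without error bars. If the excess is confirmed in the recordings, it requires an ingredient outside the model, such as bursting or trial-to-trial changes in gain.

## VI. Consequences for information transfer

Ref. [4] found that a Poisson model underestimates the mutual information between the count and its mean. For refractory neurons the bias never has the opposite sign.

**Theorem 5.** *Draw a time bin at random from a finite ensemble. Suppose that each bin is described by a refractory neuron with mean count $\lambda>0$, and that $M$ is the same for all bins. Then*

$$MI(N,\lambda)\ge MI(N_{\rm Bin},\lambda)\ge MI(N_{\rm Pois},\lambda),$$

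*where, given $\lambda$, the comparison counts are as in Theorem 4.*

The recovery need not be log-concave, and no weak-signal approximation is involved. The statement concerns the count in one bin, not the full spike train.

## Discussion

We have shown that log-concave recovery forces the weights of a spike count model to be log-concave, for any deterministic drive and any length of the refractory period. This gives an exact mechanistic basis to concave $G$, the shape that Ref. [3] associates with under-dispersion. Since Eq. (4) is linear in $G$, it can be imposed during a fit or used to test the mechanism afterwards.

The results constrain the shape of $G$. They do not say that $G$ is cubic or that it is the same in every bin, and these remain approximations to be judged against data. The converse in Theorem 2 is for regular weights, and we do not claim that a refractory neuron can produce every distribution obeying Eq. (2).

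In our model only the last spike affects the firing intensity. Whether Eq. (2) holds for generalized linear models that sum a convex inhibitory filter over all past spikes remains open.

## Methods

**The four functions theorem.** We use the following form of this result [17]. Let $E$ be a Borel subset of the extended real line with a $\sigma$-finite measure, and give $E^R$ the product measure. If nonnegative measurable functions satisfy $f_1(t)f_2(t')\le f_3(t\vee t')f_4(t\wedge t')$ for all $t,t'$, then

$$\int f_1\int f_2\le\int f_3\int f_4.$$

Consequently, summing an L-log-concave function over some of its variables preserves L-log-concavity, provided the sums are finite. Products preserve it as well. If $\phi$ is a log-concave sequence with interval support, then $\phi(S_j-S_i)$ is L-log-concave.

**Operations on regular weights.** Write $\bar x$ for the word $x$ with zeros and ones exchanged.

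*Lemma 1. Regularity is preserved by products, by replacing $w(x)$ with $w(\bar x)$, and by fixing the value of one letter and deleting it. Every nonzero regular weight is a limit of strictly positive regular weights.*

*Proof.* Products are immediate. Complementation is the substitution $S_j\mapsto j-S_j$, which exchanges $\vee$ and $\wedge$. Fixing $x_i=e$ is the substitution

$$(S_0,\dots,S_{M-1})\mapsto(S_0,\dots,S_{i-1},\,S_{i-1}+e,\,S_i+e,\dots,S_{M-1}+e),$$

which commutes with $\vee$, $\wedge$ and common shifts.

For the last claim take $0<\epsilon<1$ and set

$$F_\epsilon(S)=\sum_{U\in\mathbb Z^{M+1}}F(U)\prod_{j=0}^M\epsilon^{|S_j-U_j|}.$$

The summand is L-log-concave in $(S,U)$ and $F$ is bounded. Hence $F_\epsilon$ is finite, strictly positive and L-log-concave, and it tends to $F$ as $\epsilon\to0$. Multiplying it by $\prod_j\mathbf 1[S_j-S_{j-1}\in\{0,1\}]$ gives the required weights. ∎

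**The odds of a spike decrease with the number of other spikes.** This is the main step.

*Lemma 2. Let $w$ be regular and fix a position $i$. Let $A_m$ and $B_m$ be the total weights of the words that have $m$ ones outside position $i$, with $x_i=1$ and $x_i=0$ respectively. Then*

$$A_{m+1}B_m\le A_mB_{m+1},\qquad 0\le m\le M-2.$$

*Proof.* By Lemma 1 we may assume $w>0$. Let $f_e(a,b)$ be the total weight of the words with $x_i=e$, $a$ ones before position $i$ and $b$ ones after it. It is positive for $0\le a\le i-1$ and $0\le b\le M-i$. Summing $F$ over the other variables shows that

$$\Phi(S_0,S_{i-1},S_i,S_M)=f_{S_i-S_{i-1}}(S_{i-1}-S_0,\;S_M-S_i)$$

satisfies Eq. (5). For $i=1$ or $i=M$ one variable is listed twice and $\Phi$ vanishes unless the two copies agree, which does not affect Eq. (5).

Apply Eq. (5) to the points $(-a-1,0,1,b+1)$ and $(-a,0,0,b)$, and then to the points $(-a,0,1,b+2)$ and $(1-a,1,1,b+1)$. This gives

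$$f_1(a+1,b)f_0(a,b)\le f_1(a,b)f_0(a+1,b),$$

$$f_1(a,b+1)f_0(a,b)\le f_1(a,b)f_0(a,b+1).$$

So the ratio $c=f_1/f_0$ is nonincreasing in each argument.

Let $(a_m,b_m)$ be a random pair with distribution $f_0(a,b)/B_m$ on the line $a+b=m$. Then $A_m/B_m=\langle c(a_m,b_m)\rangle$. We show that this pair increases with $m$, as in Efron's theorem for independent log-concave variables [18].

For $a<a'$, Eq. (5) at $(0,a',a',m)$ and $(0,a,a,m+1)$ gives

$$f_0(a',m-a')\,f_0(a,m+1-a)\le f_0(a,m-a)\,f_0(a',m+1-a').$$

Thus $a_{m+1}$ dominates $a_m$ in the likelihood ratio order, and hence stochastically. For $b<b'$, the points $(-m,-b',-b',0)$ and $(-m-1,-b,-b,0)$ show in the same way that $b_{m+1}$ dominates $b_m$. Since $a_m+b_m=m$, these two facts read

$$a_m\le_{\rm st}a_{m+1}\le_{\rm st}a_m+1.$$

Generate $a_m$ and $a_{m+1}$ from one uniform variable through their quantile functions. Then $a_{m+1}-a_m\in\{0,1\}$, so both $a_{m+1}\ge a_m$ and $b_{m+1}\ge b_m$. As $c$ is nonincreasing, $A_{m+1}/B_{m+1}\le A_m/B_m$. ∎

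*Lemma 3. Let $v$ be regular on $\{0,1\}^{2k}$, with $k\ge1$ and $v(x)=v(\bar x)$. Then $V_j=\sum_{|x|=j}v(x)$ satisfies $(k+1)V_{k+1}\le kV_k$.*

*Proof.* Fix a position $i$. The symmetry gives $B_m=A_{2k-1-m}$. Lemma 2 with $m=k-1$ therefore reads $A_k^2\le A_{k-1}^2$, so $A_k\le A_{k-1}$. Now sum over $i$. On the left each word with $k+1$ ones is counted $k+1$ times, and on the right each word with $k$ ones is counted $k$ times. ∎

**Proof of Theorem 2.** Lemmas 1 and 3 supply what Kahn and Neiman call the conditional antipodal pairs property. The passage from this property to Eq. (6) is theirs [12]. We include it, with an integral formula in place of their eigenvalue computation.

Expand $Z_{n+1}Z_{n-1}$ and $Z_n^2$ over ordered pairs of words $(x,y)$, and group the pairs by the vector $x+y$. Its entries sum to $2n$, so it has an even number $2k$ of entries equal to one.

Within a group, a pair is determined by the restriction $\xi$ of $x$ to these $2k$ positions. Its weight is $v(\xi)=w'(\xi)w'(\bar\xi)$, where $w'$ is $w$ with the other letters fixed. The weight $v$ is symmetric, and it is regular by Lemma 1.

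The group contributes $V_{k+1}$ to $Z_{n+1}Z_{n-1}$, which is zero if $k=0$. It contributes $V_k$ to $Z_n^2$, through pairs that all have $D=k$. Lemma 3 now gives the first inequality in Eq. (6).

For the second, consider the following matrix, indexed by words with $n$ ones:

$$C(x,y)=\frac1{D(x,y)+1}=\int_0^1\prod_{j=1}^Mq^{|x_j-y_j|/2}\,dq.$$

The integrand is a principal submatrix of a tensor power of $\begin{pmatrix}1&\sqrt q\\ \sqrt q&1\end{pmatrix}$, so $C$ is positive semidefinite. By Vandermonde's identity, every row of $C$ has the sum

$$\sum_k\frac1{k+1}\binom nk\binom{M-n}k=\frac1{n+1}\binom{M+1}n.$$

The constant vector is therefore an eigenvector. Keeping only the component of $w$ along it gives

$$\sum_{x,y}w(x)C(x,y)w(y)\ge\frac{\binom{M+1}n}{(n+1)\binom Mn}\,Z_n^2=\frac{M+1}{(n+1)(M-n+1)}\,Z_n^2.$$

Subtracting both sides from $Z_n^2$ proves the second inequality.

Next, summing $F$ over $S_1,\dots,S_{M-1}$ shows that $Z_{S_M-S_0}$ is L-log-concave. Eq. (5) at $(0,b)$ and $(1,a+1)$ gives

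$$Z_aZ_b\le Z_{a+1}Z_{b-1},\qquad a<b, \tag{9}$$

so the support is an interval.

For the converse, take $w(x)=Z_{|x|}/\binom M{|x|}$. By Eq. (2) this is a log-concave function of $S_M-S_0$, so it is regular. ∎

**From spike trains to words: proof of Theorem 1.** For a last spike at time $s$, possibly before the bin, define

$$\Lambda(s,t)=\int_{\max(s,0)}^tr(u)\,\alpha(u-s)\,du,$$

$$k(s,t)=r(t)\,\alpha(t-s)\,e^{-\Lambda(s,t)},\qquad k(s,\infty)=e^{-\Lambda(s,\Delta t)}.$$

These last two quantities are the density of the next spike and the probability of no further spike in the bin.

Let $E=[0,\Delta t]\cup\{\infty\}$, with Lebesgue measure plus unit atoms at $0$ and $\infty$. Define a kernel on $E$ by

- $K(s,t)=k(s,t)$ for $0<s<t$;
- $K(0,t)=\int k(s,t)\,\pi(ds)$ for $t>0$;
- $K(0,0)=K(\infty,\infty)=1$, and $K=0$ in all other cases.

We claim that

$$K(s,t')K(s',t)\le K(s,t)K(s',t')\qquad\text{for }s<s',\ t<t'. \tag{10}$$

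The left side vanishes unless $0<s'<t\le\Delta t$. In that case it suffices to prove the inequality for $k$ and any $s\in[-\infty,s')$, since integration over $\pi$ then gives the row $K(0,\cdot)$.

Put $t''=\min(t',\Delta t)$. Because $\alpha$ is nondecreasing,

$$\Lambda(s,t'')-\Lambda(s,t)\ge\Lambda(s',t'')-\Lambda(s',t),$$

which is the required inequality for the exponential factors. The factors $r$ are the same on both sides. For the factors $\alpha$ there are two cases.

- If $t'=\infty$, we need $\alpha(t-s')\le\alpha(t-s)$. This uses only monotonicity.
- If $t'\le\Delta t$, we need $\alpha(t'-s)\alpha(t-s')\le\alpha(t-s)\alpha(t'-s')$. This follows from log-concavity, or from monotonicity when $s=-\infty$.

This proves Eq. (10).

To compare trains with different numbers of spikes, we pad them to a common length $R$. For $\mathbf t\in E^R$ set $t_0=0$, $t_{R+1}=\infty$ and

$$W(\mathbf t)=\prod_{i=0}^RK(t_i,t_{i+1}).$$

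By Eq. (10), $W$ satisfies the lattice inequality (5). It vanishes unless $\mathbf t$ consists of some zeros, then strictly increasing times in the bin, then some copies of $\infty$. On such a sequence it equals the probability density of that spike train.

Divide the bin into $J$ equal slots with endpoints $0=u_0<\dots<u_J=\Delta t$, and let

$$H_j(\mathbf t)=\#\{1\le i\le R:t_i\le u_j\},\qquad j=0,\dots,J.$$

For nondecreasing sequences,

$$H(\mathbf t\vee\mathbf t')=H(\mathbf t)\wedge H(\mathbf t'),\qquad H(\mathbf t\wedge\mathbf t')=H(\mathbf t)\vee H(\mathbf t').$$

Apply the four functions theorem to $W$ multiplied by the indicators of $H=S$, $H=S'$, $H=S\wedge S'$ and $H=S\vee S'$, in this order. It shows that $S\mapsto\int W\,\mathbf 1[H=S]$ satisfies Eq. (5).

If all $S_j$ lie in $[0,R]$, this integral is the probability that the slot counts equal $S_j-S_{j-1}$. Indeed, $S_0$ only fixes the number of padding zeros. Any two vectors $S,S'$ can be brought into $[0,R]$ by a common shift, for $R$ large enough. Hence

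$$w(x)=P(\text{the slot counts equal }x),\qquad x\in\{0,1\}^J,$$

is regular.

If $\tau>0$, take $J=M$. Then $Z_n=p_n$, and Theorem 2 gives all the claims. If $\tau=0$, let $J\to\infty$. The spikes are almost surely distinct and finite in number, so $Z_n\to p_n$. Eq. (9) and the outer inequality of Eq. (6) pass to the limit. ∎

**Monotone recovery: proof of Theorem 4.** Eq. (10) with $t'=\infty$ did not use log-concavity. Since $K(0,\infty)=p_0>0$, it gives $p_0K(s,t)\le K(0,t)K(s,\infty)$ for $0<s<t\le\Delta t$.

Let $g(t)=K(0,t)K(t,\infty)$, whose integral over the bin is $p_1$. The density of a train with exactly two spikes then satisfies

$$p_0\,K(0,s)K(s,t)K(t,\infty)\le g(s)g(t).$$

Integrating over $s<t$ gives $p_0p_2\le p_1^2/2$. If $\tau>0$, the two spikes lie in different slots. With $g_j$ the integral of $g$ over slot $j$, the Cauchy–Schwarz inequality gives

$$p_0p_2\le\sum_{i<j}g_ig_j\le\frac{M-1}{2M}\,p_1^2.$$

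This proves Eq. (7).

For Eq. (8) we use a standard replacement argument for negatively dependent sums [19]. By monotone convergence we may assume that $\psi'(n)=\psi(n+1)-\psi(n)$ satisfies $|\psi'|\le L$. Take $J$ equal slots with counts $N_j$, and put $x_j=\min(N_j,1)$ and $R_j=\sum_{l>j}N_l$.

The probability that the next spike comes after a given time is nondecreasing in the time of the last spike. Coupling successive spikes through their quantile functions therefore shows that $R_j$ is stochastically nonincreasing in the time of the last spike up to $u_j$. That time lies in slot $j$ if $x_j=1$, and before slot $j$ if $x_j=0$. Hence $x_j$ has nonpositive covariance with every bounded nondecreasing function of $R_j$.

Let $x_j^*$ have the distribution of $x_j$, these variables being independent of each other and of the train. Put $Y=\sum_{l<j}x_l^*$. Since $\psi'$ is nondecreasing,

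$$\langle\psi(Y+x_j+R_j)\rangle=\langle\psi(Y+R_j)\rangle+\langle x_j\psi'(Y+R_j)\rangle\le\langle\psi(Y+x_j^*+R_j)\rangle.$$

Replacing the slots one after another gives

$$\langle\psi(N)\rangle\le\Big\langle\psi\Big(\sum_jx_j^*\Big)\Big\rangle+L\epsilon_J,\qquad\epsilon_J=\sum_j\langle N_j-x_j\rangle.$$

Among sums of $J$ independent Bernoulli variables with a given mean, the binomial maximizes the average of every convex function [20]. Adding variables equal to zero and letting their number grow shows that the Poisson average is at least as large.

If $\tau>0$, take $J=M$, so that $\epsilon_J=0$. If $\tau=0$, the sum $\sum_jx_j^*$ has mean $\lambda-\epsilon_J$, and $\epsilon_J\to0$ by dominated convergence. Eq. (8) follows in both cases. ∎

**Mutual information: proof of Theorem 5.** Let $q(n|\lambda)$ be the binomial or the Poisson distribution, and let $q(n)=\sum_\lambda P(\lambda)q(n|\lambda)$. We have $0<\lambda<M$ because $p_0>0$. In both cases $q(n|\lambda)=\kappa(n)e^{\theta_\lambda n}/\zeta_\lambda$, so

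$$\ell_\lambda(n)=\log\frac{q(n|\lambda)}{q(n)}=-\log\sum_{\lambda'}P(\lambda')\frac{\zeta_\lambda}{\zeta_{\lambda'}}e^{(\theta_{\lambda'}-\theta_\lambda)n}$$

is concave in $n$.

We have $MI(N,\lambda)\ge\langle\ell_\lambda(N)\rangle$. The difference is the average Kullback–Leibler divergence between the true posterior of $\lambda$ and the posterior computed from $q$, as in the usual variational bound [21].

Apply Eq. (8) to $-\ell_\lambda$ in each bin. It shows that $\langle\ell_\lambda(N)\rangle$ is at least the average of $\ell_\lambda$ under $q$, which is the mutual information of the model $q$. Taking $q$ binomial proves the first inequality. The same argument, with $N_{\rm Bin}$ in place of $N$ and $q$ Poisson, proves the second. ∎

## Appendix A: Other sources of regularity

Here we prove Corollary 3. The passage from spike trains to words used only that $W$ satisfies Eq. (5) and equals the density of the padded train, up to a constant. For (a) and (b) it is enough to exhibit such a $W$.

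(a) Let $\rho$ be the interval density and $\bar F$ its survival function. Take

$$k(s,t)=\frac{\rho(t-s)}{\bar F(\max(-s,0))},\qquad k(s,\infty)=\int_{\Delta t}^\infty k(s,t)\,dt.$$

For $s<s'<t<t'$, log-concavity gives $\rho(t'-s)\rho(t-s')\le\rho(t-s)\rho(t'-s')$. The denominators are the same on both sides of Eq. (10), so Eq. (10) holds for finite $t'$. Integrating over $t'>\Delta t$ gives the case $t'=\infty$.

(b) Set $r(0)=r(\infty)=1$. Define $K'(0,t)=K'(s,\infty)=1$ for all $s,t\in E$, $K'(s,t)=\alpha(t-s)$ for $0<s<t\le\Delta t$, and $K'=0$ otherwise. In Eq. (10) for $K'$ we may again assume $0<s'<t\le\Delta t$. The inequality follows from log-concavity if $s>0$ and $t'<\infty$, from $\alpha\le1$ if $s=0$ and $t'=\infty$, and from monotonicity in the two remaining cases. Take $W=\prod_ir(t_i)\prod_{i<j}K'(t_i,t_j)$.

(c) For each vertex $z$ put $S_z=(h(z)+\mathrm{dist}(u,z))/2$, which is an integer. Orient each edge $zz'$ away from $u$. The constraint on that edge becomes $S_{z'}-S_z\in\{0,1\}$, so the indicator of all the edge constraints is L-log-concave. Summing it over the vertices outside a shortest path from $u$ to $v$ gives a regular weight on the $M$ increments along the path. These increments add up to $(h(v)+M)/2$, and Theorem 2 applies. ∎

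## Appendix B: A monotone recovery function that violates Theorem 1

Let $\alpha(u)=\epsilon$ for $u<1$ and $\alpha(u)=1$ for $u\geq1$. Take a neuron at rest and $\Delta t=2$. Drive it with three pulses of width $0.1$, centered at $0.2$, $0.9$ and $1.6$, with integrated rates $\eta$, $98\eta$ and $\eta$.

All intervals between consecutive spikes are shorter than $1$, unless the middle pulse is empty and both outer pulses are occupied. In that case exactly one interval is longer than $1$. As $\eta\to0$ the factors $e^{-\Lambda}$ tend uniformly to one, so for $n\ge2$,

$$\frac{n!\,p_n}{\eta^n}\longrightarrow\epsilon^{n-2}\big[(1-\epsilon)(2^n-2)+\epsilon\,100^n\big].$$

For $\epsilon=10^{-6}$, the bracket is within $10^{-4}$ of $2.01$, $7$ and $114$ at $n=2,3,4$. Hence $p_2p_4/p_3^2$ tends to about $3.5$, and it exceeds $3$ for small $\eta$. This count distribution is not even log-concave.
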